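# Sharp Convergence Domains and Minimax Parameters of the DABSOR Method for Time-Dependent Stokes Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete-time accelerated block successive overrelaxation (DABSOR) method is a two-parameter waveform relaxation method for semi-discrete Stokes equations. Its published optimal parameters were derived under auxiliary assumptions, with an eigenvector-dependent quantity held fixed. We remove both restrictions. For positive parameters, we characterize exactly the worst convergence factor over all systems with prescribed spectral bounds. The characterization covers finite and infinite time intervals, for a class of implicit multistep formulae containing BDF(1)–BDF(6). On finite intervals it gives the unique minimax parameters and the exact minimax factor. For an individual system we also give parameters whose rate is optimal up to an explicit factor. On the infinite interval we find the exact domain of guaranteed convergence and, for BDF(1) and BDF(2), the minimax rate up to absolute constants.

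**Keywords:** differential-algebraic equations, optimal parameters, time-dependent Stokes equations, waveform relaxation.

**AMS(MOS) Subject Classifications:** 65F10, 65L80, 65N22.

## 1 Introduction

Spatial discretization of the time-dependent Stokes equations
$$\partial_t\vec u-\nabla^2\vec u+\nabla p=0,\qquad \nabla\cdot\vec u=0,$$
with initial and boundary data, produces differential-algebraic equations (DAEs)
$$\dot x+Ax+By=f,\qquad -B^Tx=g. \tag{1.1}$$
Here $A\in\mathbb R^{r\times r}$ is symmetric positive definite and $B\in\mathbb R^{r\times l}$ has rank $l$.

Bai and Yang [3] adapted the generalized SOR iteration of [1] to (1.1) in continuous time. Yang [12] introduced the discrete-time version, DABSOR. It uses parameters $\omega,\tau$ and a symmetric positive definite matrix $Q\in\mathbb R^{l\times l}$. The analysis in [12] is expressed through the bounds
$$\operatorname{sp}(A)\subset[a,b],\qquad \operatorname{sp}\big((B^TB)^{-1}Q\big)\subset[\mu_{\min},\mu_{\max}] \tag{1.2}$$
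and a shift $\sigma>0$ determined by the time stepping. The numbers $a,b$ are called $\eta_{\min},\eta_{\max}$ there. Put $\kappa_A=b/a$ and $\kappa_Q=\mu_{\max}/\mu_{\min}$. For finite time intervals, and under its Assumptions 5.1–5.3, the main theorem [12, Theorem 5.2] gives the optimal factor as
$$\varrho_0=\frac{\sqrt{\kappa_A\kappa_Q}-1}{\sqrt{\kappa_A\kappa_Q}+1}, \tag{1.3}$$
attained along a curve of parameters indexed by $\delta\in(\sigma/b,\sigma/a)$. That derivation treats $\delta=\sigma/(x^*Ax)$ as a constant, although it varies with the eigenvector $x$.

We solve the optimization problem for the data (1.2) without this simplification. We also treat the infinite interval, which governs convergence uniformly in the window length. The results are as follows.

1. On finite intervals, the best factor that can be guaranteed from (1.2) is the root $\varrho_*$ of one scalar equation, and exactly one parameter pair attains it (Theorem 4.2). If $a<b$, then $\varrho_*<\varrho_0$ whenever $\sigma\le b$ or $\kappa_Q\le4\kappa_A$. We also identify the data for which (1.3) cannot be attained (Corollary 4.1).
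2. For an individual system with $r>l$ on a finite interval, we bound the best possible factor from both sides (Theorem 4.3).
3. We find the exact set of parameters that converge for all systems satisfying (1.2), on finite and infinite intervals (Theorem 4.1).
4. For BDF(1) and BDF(2) on the infinite interval, we determine the minimax rate up to absolute constants, for all data and all step sizes (Theorem 4.4).

On a finite interval, the spectrum of DABSOR is that of an inexact Uzawa iteration. Such iterations are analyzed in [2, 5, 11, 13]. Our separate treatment of real and nonreal eigenvalues in that case is in the spirit of Notay [11], and the reduction to a scalar quadratic is taken from [2, 12]. The infinite interval brings in complex shifts, which the symmetric theory does not cover. It is known that scalar overrelaxation can lose its effect in waveform relaxation for ordinary differential equations [8, 9]. We know of no earlier determination of the minimax rate of DABSOR. The additional ingredient here is a second-moment constraint that makes the scalar reduction exact for complex shifts.

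Section 2 recalls the method and its spectral radius. Section 3 characterizes the worst convergence factor. Section 4 derives the convergence domains and optimality results. Section 5 evaluates the formulae for a model problem, and Section 6 concludes.

## 2 The DABSOR Method and Its Convolution Operator

Let $\alpha(\xi)=\sum_{j=0}^\nu\alpha_j\xi^j$ and $\beta(\xi)=\sum_{j=0}^\nu\beta_j\xi^j$ define an implicit linear multistep formula. Throughout the paper,
$$\omega>0,\qquad\tau>0,\qquad \sigma=\frac{\alpha_\nu}{\triangle t\,\beta_\nu}>0,\qquad w=\frac1\omega-1>-1 .$$

**Method 2.1 (DABSOR [12]).** For $k=1,2,\dots$, apply the multistep formula on $L\le\infty$ time levels, with fixed starting values, to
$$\dot x^{(k)}+\tfrac1\omega Ax^{(k)}=wAx^{(k-1)}-By^{(k-1)}+f,\qquad Qy^{(k)}=Qy^{(k-1)}+\tau\big(B^Tx^{(k)}+g\big).$$

The error is propagated by a discrete convolution operator $\mathcal K_{\triangle t}$ on $l_p(L)$, $1\le p\le\infty$. Its symbol is $\mathbf K\big(\alpha(\xi)/(\triangle t\,\beta(\xi))\big)$, where
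$$\mathbf K(s)=\begin{pmatrix}sI+\frac1\omega A&0\\-B^T&\frac1\tau Q\end{pmatrix}^{-1}\begin{pmatrix}wA&-B\\0&\frac1\tau Q\end{pmatrix}.$$
Define
$$\Sigma=\{\sigma\}\quad(L<\infty),\qquad \Sigma=\Big\{\frac{\alpha(\xi)}{\triangle t\,\beta(\xi)}:1\le|\xi|\le\infty\Big\}\quad(L=\infty).$$

**Assumption 2.1.** When $L=\infty$, the polynomial $\beta$ has no zero in $|\xi|\ge1$, and $\Sigma$ contains no negative real number.

This assumption is in force from now on. It holds for the backward differentiation formulae BDF(1)–BDF(6) [6, Chapter V]. It makes $\Sigma$ compact. It also makes the rational symbol free of poles in $1\le|\xi|\le\infty$, so the convolution kernel is summable. The spectral radius formulae of Janssen and Vandewalle [7], restated in [12, Lemmas 2.1 and 2.2], therefore give
$$\rho(\mathcal K_{\triangle t})=\max_{s\in\Sigma}\rho(\mathbf K(s)). \tag{2.1}$$

Fix $0<a\le b$ and $0<\mu_{\min}\le\mu_{\max}$. Let $\mathcal C$ be the class of all triples $(A,B,Q)$, of any dimensions, that satisfy (1.2). The *worst convergence factor* is
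$$R(\omega,\tau)=\sup_{(A,B,Q)\in\mathcal C}\rho(\mathcal K_{\triangle t}).$$
A triple with $r=l=1$ is called *scalar*.

**Remark 2.1.** By causality, the norm of $\mathcal K_{\triangle t}^k$ for $L=\infty$ is the supremum of its norms over finite $L$. Hence the spectral radius for $L=\infty$ is the infimum of those $\varrho$ for which $\|\mathcal K_{\triangle t}^k\|\le\mathrm{const}\cdot\varrho^k$ holds with a constant independent of the window length.

## 3 Convergence Analysis of $\mathcal K_{\triangle t}$

Set
$$C=\tau BQ^{-1}B^T,\qquad t_1=\tau/\mu_{\max},\qquad t_2=\tau/\mu_{\min},\qquad V(\eta)=(b-\eta)(\eta-a).$$
The nonzero eigenvalues of $C$ lie in $[t_1,t_2]$. For $s\in\Sigma$ and $\lambda\ne0$, let
$$G_\lambda(\eta)=(1-\lambda)(\eta+s)-w\eta\frac{(1-\lambda)^2}{\lambda}.$$
This function is affine in $\eta$, with slope
$$d_\lambda=(1-\lambda)(1-wu),\qquad u=1/\lambda-1 .$$

The number $1$ is never an eigenvalue of $\mathbf K(s)$. Indeed, an eigenvector $(x,y)$ would satisfy $B^Tx=0$ and $(A+sI)x+By=0$, so $x^*(A+sI)x=0$. Since $s$ is not negative real, this forces $x=0$ and then $y=0$.

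For $\lambda\ne0,1$, the second block row of the eigenvalue equation gives $y=\frac{\lambda\tau}{\lambda-1}Q^{-1}B^Tx$. Substitution into the first row shows that
$$\lambda\in\operatorname{sp}(\mathbf K(s))\iff G_\lambda(A)-C\ \text{ is singular}. \tag{3.1}$$

**Lemma 3.1.** *Let $s\in\Sigma$ and $\lambda\ne0,1$. Then $\lambda$ is an eigenvalue of $\mathbf K(s)$ for some triple in $\mathcal C$ if and only if there is $\eta\in[a,b]$ for which $t=G_\lambda(\eta)$ is real and*
$$0\le t\le t_2,\qquad t(t_1-t)\le|d_\lambda|^2V(\eta). \tag{3.2}$$
*The triple can be chosen with $r\le2$, $l=1$ and $\|B\|_2=1$.*

*Proof.* Let $G_\lambda(A)x=Cx$ with $\|x\|_2=1$, and put $\eta=x^*Ax$. Then $t=G_\lambda(\eta)=x^*Cx\in[0,t_2]$. From $(bI-A)(A-aI)\succeq0$ we get the Bhatia–Davis inequality [4], namely $\|(A-\eta I)x\|_2^2\le V(\eta)$. Since $C^2\succeq t_1C$ and $x\perp(A-\eta I)x$,
$$t_1t\le\|Cx\|_2^2=\|tx+d_\lambda(A-\eta I)x\|_2^2\le t^2+|d_\lambda|^2V(\eta).$$

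Conversely, assume (3.2). If $t\ge t_1$, take $A=\eta$, $B=1$, $Q=\tau/t$. If $t=0$, take $A=\eta I_2$, $B=e_1$, $Q=\mu_{\max}$. If $0<t<t_1$, then $d_\lambda\neq0$, and we put
$$\theta=\frac{\sqrt{t(t_1-t)}}{|d_\lambda|},\qquad A=\begin{pmatrix}\eta&\theta\\\theta&a+b-\eta\end{pmatrix},\qquad v=G_\lambda(A)e_1=\begin{pmatrix}t\\d_\lambda\theta\end{pmatrix}.$$
Because $\theta^2\le V(\eta)$, we have $aI\preceq A\preceq bI$. Moreover $\|v\|_2^2=tt_1$ and $(G_\lambda(A)-vv^*/t)e_1=0$.

Now pass to an orthonormal eigenbasis of $A$, with phases chosen so that $v$ has real coordinates. In this basis $A$ is real and diagonal. The choice $B=v/\|v\|_2$, $Q=\mu_{\max}$ gives $C=vv^T/t$, and (3.1) applies. $\square$

The small triples in Lemma 3.1 form a compact family. Hence the supremum defining $R$ is attained.

Next fix $0<\varrho\le1$ and $(\eta,s)\in[a,b]\times\Sigma$. Put
$$E=\varrho^{-2}-1,\qquad\zeta=\eta+s-wE\eta ,$$
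and consider the sector condition
$$\Re\zeta>\sqrt{1-\varrho^2}\,|\zeta|. \tag{3.3}$$
Whenever $\zeta\ne0$ and the square root below is real, define
$$X_\pm=\Re\zeta\pm\sqrt{(\Re\zeta)^2-(1-\varrho^2)|\zeta|^2},\qquad \lambda_\pm=1-\frac{X_\pm}{\zeta},\qquad t_\pm=X_\pm+\frac{w\eta X_\pm^2}{\varrho^2|\zeta|^2}. \tag{3.4}$$
We also need the quadratic
$$P_t(\lambda)=\lambda\big(t-G_\lambda(\eta)\big)=(\eta+s+w\eta)\lambda^2+(t-\eta-s-2w\eta)\lambda+w\eta .$$

**Lemma 3.2.**

(a) *Under (3.3), the points of the circle $|\lambda|=\varrho$ at which $G_\lambda(\eta)$ is real are exactly $\lambda_\pm$, and $G_{\lambda_\pm}(\eta)=t_\pm$.*

(b) *Let $t>0$. Both zeros of $P_t$ lie in $|\lambda|<\varrho$ if and only if (3.3) holds and $t_-<t<t_+$. In that case $t_->0$ provided $\varrho<1$.*

*Proof.* (a) On the circle, $1-1/\lambda=-E+(1-\bar\lambda)/\varrho^2$. Therefore
$$G_\lambda(\eta)=(1-\lambda)\zeta+w\eta|1-\lambda|^2/\varrho^2 .$$
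This is real exactly when $X=(1-\lambda)\zeta$ is real. For real $X$, the equation $|1-X/\zeta|=\varrho$ reads
$$X^2-2X\Re\zeta+(1-\varrho^2)|\zeta|^2=0, \tag{3.5}$$
whose roots are $X_\pm$.

(b) Write $\varrho^{-2}P_t(\varrho\xi)=c_2\xi^2+c_1\xi+c_0$, where
$$c_0=w\eta/\varrho^2,\qquad c_2=\zeta+c_0\ne0,\qquad \varrho c_1=t-\zeta-(1+\varrho^2)c_0 .$$
Let $\Gamma=|c_2|^2-c_0^2=|\zeta|^2+2c_0\Re\zeta$. By the Schur–Cohn criterion [10], both zeros lie in $|\xi|<1$ if and only if $|\bar c_2c_1-c_0\bar c_1|<\Gamma$. Expansion gives
$$\varrho(\bar c_2c_1-c_0\bar c_1)=\big(t+(1-\varrho^2)c_0\big)\bar\zeta-\Gamma .$$
Thus the criterion says that $\Gamma>0$ and $|1-X/\zeta|<\varrho$, where $X=(t+(1-\varrho^2)c_0)|\zeta|^2/\Gamma$. By (3.5),
$$t_\pm=X_\pm\Gamma/|\zeta|^2-(1-\varrho^2)c_0. \tag{3.6}$$
So the criterion is equivalent to three conditions: $\Gamma>0$, the roots $X_\pm$ are real and distinct, and $t_-<t<t_+$.

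Suppose these conditions hold. Each $X_\pm$ lies between $0$ and $2\Re\zeta$. Hence $1+c_0X_\pm/|\zeta|^2$ lies between $1$ and $\Gamma/|\zeta|^2$, and is positive. It follows that $t_\pm$ has the sign of $X_\pm$. As $t_+>0$, we obtain $\Re\zeta>0$ and hence (3.3). We also obtain $t_->0$ if $\varrho<1$.

Conversely, (3.3) makes $X_\pm$ real and distinct, and then $t_-<t_+$ gives $\Gamma>0$ by (3.6). $\square$

**Theorem 3.1.** *Let $L\le\infty$ and $0<\varrho<1$. Then $R(\omega,\tau)<\varrho$ if and only if, for every $(\eta,s)\in[a,b]\times\Sigma$, condition (3.3) holds, $t_->0$, and*
$$\mu_{\max}\,\ell<\tau<\mu_{\min}\,t_+,\qquad\text{where}\quad \ell=t_-+\frac{|d_{\lambda_-}|^2V(\eta)}{t_-}. \tag{3.7}$$

*Proof.* Let $R<\varrho$. Apply Lemma 3.2(b) to the scalar triples with $A=\eta$ and $C\in\{t_1,t_2\}$. This gives (3.3) and $0<t_-<t_1\le t_2<t_+$. If $\ell\ge t_1$, then $\lambda_-$ satisfies (3.2). It is then an eigenvalue of modulus $\varrho$ for some triple, which is impossible.

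Conversely, assume the conditions and fix $s\in\Sigma$. By Lemmas 3.1 and 3.2(a), an eigenvalue of modulus $\varrho$ would equal $\lambda_+$ or $\lambda_-$ for some $\eta$. The first case gives $t_+\le t_2$ and the second gives $t_1\le\ell$. Both contradict (3.7), so no triple in $\mathcal C$ has an eigenvalue on this circle.

The segment joining $(A,B,Q)$ to $(aI,B,Q)$ stays in $\mathcal C$. By continuity of the eigenvalues, it suffices to consider $A=aI$. By (3.1), a nonzero eigenvalue is then of one of two kinds. It may be a zero of $P_t$ with $\eta=a$ and $t\in[t_1,t_2]$, in which case its modulus is below $\varrho$ by Lemma 3.2(b). Otherwise it equals $wa/(a+s+wa)$. This is the product of the zeros of $P_{t_1}$, so its modulus is below $\varrho^2$. Since $R$ is attained, $R<\varrho$. $\square$

## 4 Convergence Domain and Optimal Parameters

### 4.1 Convergence Domain of Relaxation Parameters

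**Theorem 4.1.** *Let $L\le\infty$. Then $\rho(\mathcal K_{\triangle t})<1$ for every triple in $\mathcal C$ if and only if, for all $(\eta,s)\in[a,b]\times\Sigma$,*
$$\Re(\eta+s)>0\qquad\text{and}\qquad \tau<\mu_{\min}\left[2\Re(\eta+s)+4\Big(\frac1\omega-1\Big)\eta\,\frac{(\Re(\eta+s))^2}{|\eta+s|^2}\right]. \tag{4.1}$$
*In particular:*

(a) *For finite $L$, the domain is $\ \tau<2\mu_{\min}\min_{\eta\in\{a,b\}}\big[\sigma+(2/\omega-1)\eta\big]$.*

(b) *For $L=\infty$, the domain is nonempty if and only if $a\triangle t>D$, where $D=-\min_{s\in\Sigma}\Re(\triangle t\,s)$.*

*Proof.* Take $\varrho=1$. Then (3.3) reads $\Re(\eta+s)>0$. Moreover $t_-=0$, $\lambda_-=1$, and $t_+$ is the bracket in (4.1). Necessity follows from Lemma 3.2(b) applied to scalar triples. Sufficiency follows as in Theorem 3.1, where the case $\lambda=\lambda_-$ is now excluded because $1$ is never an eigenvalue.

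For (a), put $s=\sigma$, so that the bracket is affine in $\eta$. For (b), the first condition in (4.1) is $a\triangle t>D$. When it holds, $\omega=1$ and a small $\tau$ satisfy the second. $\square$

**Remark 4.1.** The sufficient condition in [12, Theorem 5.1(a)] has $\sigma/\kappa_A$ in place of $\sigma$ in (a), and it requires $\omega<2$.

The number $D$ is the stiff stability abscissa. It vanishes for BDF(1) and BDF(2). For BDF(3)–BDF(6) it is approximately $0.083$, $0.667$, $2.327$ and $6.075$ [6, Section V.2]. For these four formulae and $a\triangle t\le D$, no choice of parameters guarantees convergence over $\mathcal C$ on the infinite interval.

### 4.2 Optimal Parameters and Convergence Factor on Finite Intervals

In this subsection $L<\infty$. If $\kappa_A=\kappa_Q=1$, then $\omega=1$ and $\tau=\mu_{\min}(a+\sigma)$ give $R=0$. We exclude this case. Put
$$e=\sigma(1-a/b),\qquad U(\varrho)=\max\{b+\sigma,\ a+\sigma+\varrho e\},\qquad W(\varrho)=a+\sigma-\varrho e .$$

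**Theorem 4.2.** *Let $L<\infty$ and $\kappa_A\kappa_Q>1$. The equation*
$$\left(\frac{1+\varrho}{1-\varrho}\right)^2=\kappa_Q\,\frac{U(\varrho)}{W(\varrho)} \tag{4.2}$$
*has exactly one root $\varrho_*\in(0,1)$, and $\min_{\omega,\tau>0}R(\omega,\tau)=\varrho_*$. The minimum is attained only at*
$$\omega_*=\frac{1-\varrho_*^2}{1+\varrho_*^2\sigma/b},\qquad \tau_*=\mu_{\min}\frac{1+\varrho_*}{1-\varrho_*}\,W(\varrho_*). \tag{4.3}$$
*The same minimum and the same unique minimizer are obtained for $\rho(\mathcal K_{\triangle t})$ with the single triple*
$$A=\operatorname{diag}(a,a,b,b),\qquad B=I_4,\qquad Q=\operatorname{diag}(\mu_{\min},\mu_{\max},\mu_{\min},\mu_{\max}). \tag{4.4}$$

*Proof.* Let $0<\varrho<1$. For $s=\sigma$, condition (3.3) means $\zeta>0$. It holds for all $\eta\in[a,b]$ exactly when
$$w<w_\varrho:=\frac{\varrho^2}{1-\varrho^2}\Big(1+\frac\sigma b\Big).$$
In that case $\lambda_\pm=\mp\varrho$, so $t_+=G_{-\varrho}(\eta)$ and $t_-=G_\varrho(\eta)$. We have $t_->0$, by (3.4) if $w\ge0$ and by the definition of $G_\varrho$ if $w<0$.

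Let $m\le M$ be the values of $G_\varrho$ at the two endpoints of $[a,b]$. Then
$$d_\varrho^2V(\eta)=(M-t_-)(t_--m)\le(M-t_-)t_- .$$
Hence $\ell\le M$, with equality at an endpoint. Theorem 3.1 now says that $R<\varrho$ if and only if
$$w<w_\varrho,\qquad \mu_{\max}\max_{\eta\in\{a,b\}}G_\varrho(\eta)<\tau<\mu_{\min}\min_{\eta\in\{a,b\}}G_{-\varrho}(\eta). \tag{4.5}$$
By Lemma 3.2(b), (4.5) is also equivalent to $\rho(\mathcal K_{\triangle t})<\varrho$ for the triple (4.4). It therefore suffices to minimize $R$.

The lower bound for $\tau$ in (4.5) is strictly decreasing in $w$, and the upper bound is strictly increasing. At $w=w_\varrho$,
$$G_{\pm\varrho}(\eta)=\frac{1\mp\varrho}{1\pm\varrho}\Big[\eta+\sigma\pm\varrho\sigma\Big(1-\frac\eta b\Big)\Big], \tag{4.6}$$
so the two bounds become $\mu_{\max}\frac{1-\varrho}{1+\varrho}U(\varrho)$ and $\mu_{\min}\frac{1+\varrho}{1-\varrho}W(\varrho)$. Thus (4.5) has a solution $(w,\tau)$ if and only if
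$$\Phi(\varrho):=\frac{1+\varrho}{1-\varrho}\cdot\frac{W(\varrho)}{1-\varrho}\cdot\frac{1+\varrho}{U(\varrho)}>\kappa_Q .$$
Each of the three factors is strictly increasing, because $0\le e<a+\sigma$. Also $\Phi(0)=(a+\sigma)/(b+\sigma)<\kappa_Q$, and $\Phi\to\infty$ as $\varrho\to1$. So $\varrho_*$ exists and is unique, and $\inf R=\varrho_*$.

As $\varrho\downarrow\varrho_*$, choose solutions of (4.5) with $w\to w_{\varrho_*}$. Both bounds for $\tau$ then tend to $\tau_*$, and $\omega\to\omega_*$. For each triple the spectral radius is continuous in the parameters, so $R(\omega_*,\tau_*)\le\varrho_*$.

Finally, suppose $R(\omega,\tau)\le\varrho_*$. Then (4.5) holds at $\varrho_*$ with non-strict inequalities. The strict monotonicity in $w$ forces $w=w_{\varrho_*}$, and hence $\tau=\tau_*$. $\square$

**Corollary 4.1.** *In the setting of Theorem 4.2, $\varrho_*=\varrho_0$ if $a=b$. If $a<b$, the following hold.*

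(a) *The difference $\varrho_*-\varrho_0$ has the sign of $\varrho_0(1+a/b)-(1+a/\sigma)$. In particular, $\varrho_*<\varrho_0$ if $\sigma\le b$ or $\kappa_Q\le4\kappa_A$.*

(b) *For the triple (4.4), every point of the curve in [12, Theorem 5.2] gives $\rho(\mathcal K_{\triangle t})>\varrho_0$.*

*Proof.* We have $\Phi(\varrho_0)=\kappa_Q\kappa_AW(\varrho_0)/U(\varrho_0)$. If $a=b$, this equals $\kappa_Q$. If $a<b$, then $\kappa_AW(\varrho_0)>\kappa_A(a+\sigma-e)=b+\sigma$. So $\Phi(\varrho_0)-\kappa_Q$ has the sign of
$$\kappa_AW(\varrho_0)-(a+\sigma+\varrho_0e)=(\kappa_A-1)\big[a+\sigma-\varrho_0\sigma(1+a/b)\big].$$
This proves (a), since $\kappa_Q\le4\kappa_A$ implies $\varrho_0<\kappa_A/(\kappa_A+1)$.

On the curve in (b), $\omega=(1-\varrho_0^2)/(1+\delta\varrho_0^2)$ with $\delta>\sigma/b$. Hence $w>w_{\varrho_0}$, and (4.5) fails for some $\varrho>\varrho_0$. $\square$

The gain can be large. Taking $w=0$ in (4.5) shows that $\varrho_*<1/3$ whenever $\kappa_Q=1$ and $\sigma\ge b$, whereas $\varrho_0\to1$ as $\kappa_A\to\infty$.

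An individual triple may allow a smaller factor than $\varrho_*$. For $|\theta|<1$ and $0\le\varrho<1$, define
$$S(\theta)=B^T\big[A+\sigma I+\theta\sigma(I-A/b)\big]^{-1}B,$$
$$\gamma_-(\varrho)=\lambda_{\min}\big(Q^{-1}S(\varrho)\big),\qquad\gamma_+(\varrho)=\lambda_{\max}\big(Q^{-1}S(-\varrho)\big).$$
If $Q$ is a multiple of $S(0)$, then $\omega=1$ and a suitable $\tau$ give spectral radius zero.

**Theorem 4.3.** *Let $L<\infty$, and fix a triple in $\mathcal C$ for which $Q$ is not a multiple of $S(0)$. The equation*
$$\Big(\frac{1+\varrho}{1-\varrho}\Big)^2=\frac{\gamma_+(\varrho)}{\gamma_-(\varrho)}$$
*has a unique root $\hat\varrho\in(0,1)$, and $\hat\varrho\le\varrho_*$. The parameters*
$$\hat\omega=\frac{1-\hat\varrho^2}{1+\hat\varrho^2\sigma/b},\qquad\hat\tau=\frac{1+\hat\varrho}{(1-\hat\varrho)\gamma_+(\hat\varrho)}$$
*give $\rho(\mathcal K_{\triangle t})\le\hat\varrho$. If $r>l$ and $\eta'$ is the $(l+1)$-th largest eigenvalue of $A$, then all $\omega,\tau>0$ give*
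$$\rho(\mathcal K_{\triangle t})\ge\hat\varrho^{\,2\chi},\qquad\text{where}\quad\chi=\frac{1+\sigma/\eta'}{1+\sigma/b}\in\Big[1,\frac b{\eta'}\Big].$$

*Proof.* Let $0<\varrho<1$ and $w<w_\varrho$. We first show that
$$\rho(\mathbf K(\sigma))<\varrho\iff G_{-\varrho}(A)\succ C\ \text{ and }\ \tau B^TG_\varrho(A)^{-1}B\succ Q. \tag{4.7}$$
By Lemma 3.1, a nonreal eigenvalue is a zero of a real quadratic $P_t$. It therefore satisfies $|\lambda|^2=w\eta/(\eta+\sigma+w\eta)<\varrho^2$.

For real $\lambda$ with $|\lambda|\ge\varrho$ and $\eta\in[a,b]$,
$$\partial_\lambda G_\lambda(\eta)=-\big[\eta+\sigma-w\eta(\lambda^{-2}-1)\big]<0 .$$
Also $G_1=0$. We apply (3.1) on three ranges.

- For $\lambda>1$, the matrix $G_\lambda(A)-C$ is negative definite.
- On $(-\infty,-\varrho]$, it is decreasing, and it is positive definite near $-\infty$. It is nonsingular throughout exactly when $G_{-\varrho}(A)\succ C$.
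- On $[\varrho,1)$, the matrix $G_\lambda(A)$ is positive definite and decreases to $0$. Here $G_\lambda(A)-C$ is singular exactly when $\tau B^TG_\lambda(A)^{-1}B-Q$ is. The latter is increasing and is positive definite near $1$. It is nonsingular throughout exactly when it is positive definite at $\varrho$.

This proves (4.7).

Both conditions in (4.7) become weaker as $w$ increases. By (4.6), at $w=w_\varrho$ they read
$$\frac{1-\varrho}{(1+\varrho)\gamma_-(\varrho)}<\tau<\frac{1+\varrho}{(1-\varrho)\gamma_+(\varrho)}.$$
Hence some pair with $w<w_\varrho$ has spectral radius below $\varrho$ if and only if
$$\hat\Phi(\varrho):=\Big(\frac{1+\varrho}{1-\varrho}\Big)^2\frac{\gamma_-(\varrho)}{\gamma_+(\varrho)}>1 .$$
Since $0\preceq\sigma(I-A/b)\prec A+\sigma I$, the matrix $(1+\theta)S(\theta)$ increases with $\theta$. So $\hat\Phi$ increases strictly from $\hat\Phi(0)<1$ to $\infty$. This gives $\hat\varrho$, and the limiting argument of Theorem 4.2 gives the bound at $(\hat\omega,\hat\tau)$. The inequalities $S(\varrho)\succeq B^TB/U(\varrho)$ and $S(-\varrho)\preceq B^TB/W(\varrho)$ imply $\hat\Phi\ge\Phi/\kappa_Q$, so $\hat\varrho\le\varrho_*$.

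For the lower bound we may assume $\rho(\mathbf K(\sigma))<\hat\varrho$. Since $\hat\Phi(\hat\varrho)=1$, this forces $w\ge w_{\hat\varrho}$. Put $\lambda_0=w\eta'/(\eta'+\sigma+w\eta')\in(0,1)$. Then
$$G_{\lambda_0}(\eta)=(1-\lambda_0)\,\sigma\,(1-\eta/\eta').$$
So the $(l+1)$-th smallest eigenvalue of $G_\lambda(A)-C$ is nonpositive at $\lambda=\lambda_0$. It is positive for $\lambda$ slightly below $1$, because there $G_\lambda(A)\succ0$ and $C$ has rank $l$. Thus $\mathbf K(\sigma)$ has an eigenvalue in $[\lambda_0,1)$. Bernoulli's inequality gives
$$\frac1{\lambda_0}=1+\frac{1+\sigma/\eta'}{w}\le1+\chi(\hat\varrho^{-2}-1)\le\hat\varrho^{-2\chi}.\qquad\square$$

### 4.3 The Optimal Convergence Factor for Windows of Arbitrary Length

We now take $L=\infty$; see Remark 2.1. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute positive constants.

**Theorem 4.4.** *Let $L=\infty$, and use BDF($\nu$) with $\nu\in\{1,2\}$. Put*
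$$c=\min\{1,a\triangle t\}^{1-\frac1{2\nu}},\qquad H=\kappa_A+c^{-2}.$$
*Then, for all data (1.2) and all $\triangle t>0$,*
$$1-\inf_{\omega,\tau>0}R(\omega,\tau)\ \asymp\ \varepsilon_1+\varepsilon_2,\qquad \varepsilon_1=\frac1{\kappa_QH},\qquad\varepsilon_2=\frac{c^{3/2}}{\kappa_Q^{1/2}(\kappa_AH)^{1/4}} .$$
*With suitable $\tau$, the choice $\omega=1$ gives $1-R\gtrsim\varepsilon_1$, and the choice $1/\omega=1+\kappa_QH\varepsilon_2/c^2$ gives $1-R\gtrsim\varepsilon_2$.*

*Proof.* **Step 1: the set $\Sigma$.** Put $v=1-1/\xi$, which ranges over the disc $|v|^2\le2\Re v$. The scaled shift $\hat s=\triangle t\,s$ equals $v$ for $\nu=1$ and $v+v^2/2$ for $\nu=2$. In the second case $\Re\hat s=\Re v+(\Re v)^2-|v|^2/2$. In both cases, therefore,
$$\Re\hat s\ge(\Re v)^\nu,\qquad|v|\le|\hat s|\le2|v|,$$
and the first inequality is an equality on the boundary of the disc. It follows that
$$\Re\hat s\ge0,\qquad|\hat s|\le4,\qquad|\hat s|\le3(\Re\hat s)^{1/(2\nu)}.$$
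On the boundary of the disc, $|\hat s|\ge(\Re\hat s)^{1/(2\nu)}$, and $\Re\hat s$ takes every value in $[0,1]$.

For $z=\eta+s$ with $(\eta,s)\in[a,b]\times\Sigma$, we deduce
$$\Re z\ge\eta,\qquad \frac{|z|}{\Re z}\lesssim\frac1c,\qquad\frac{|z|^2}{\Re z}\lesssim aH. \tag{4.8}$$
Indeed, if $a\triangle t\ge1$, then $|z|\le5\eta$. If $a\triangle t<1$, then
$$\frac{|s|}{\Re z}\le3(\triangle t\,\Re z)^{\frac1{2\nu}-1}\le\frac3c,\qquad\frac{|s|^2}{\Re z}\le\frac9{\triangle t}(\triangle t\,\Re z)^{\frac1\nu-1}\le\frac{9a}{c^2}.$$

Furthermore $0\in\Sigma$, and there is $s_0\in\Sigma$ with
$$0\le\Re s_0\le a,\qquad|a+s_0|\ge a/c. \tag{4.9}$$
Take $s_0=0$ if $a\triangle t\ge1$. Otherwise take the image of a boundary point of the disc with $\Re s_0=a$.

**Step 2: the bounds in Theorem 3.1.** Assume that $0<E\le1$ and $|w|E\le\frac12$. Then
$$\Re\zeta\asymp\Re z,\qquad|\zeta|\asymp|z|,\qquad\varrho\asymp1,\qquad1-\varrho\asymp1-\varrho^2\asymp E .$$
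By (4.8), condition (3.3) holds for all $(\eta,s)$ if $E/c^2$ is below a small absolute constant.

For the rest of this step, assume that (3.3) holds for all $(\eta,s)$. Then $\Re\zeta\le X_+\le2\Re\zeta$ and $X_-X_+=(1-\varrho^2)|\zeta|^2$. Consequently $t_-/X_-=1+wE\eta/X_+\in[\frac12,2]$, and
$$t_-\asymp\frac{E|z|^2}{\Re z},\qquad|1-\lambda_-|\asymp\frac{E|z|}{\Re z}.$$
Using (4.8), and evaluating at $(\eta,s)=(b,0)$ and $(a,s_0)$, we find
$$\max t_-\asymp aEH. \tag{4.10}$$
Here and below, extrema are taken over $[a,b]\times\Sigma$.

If $w<0$, evaluation at $(a,0)$ gives $\min t_+\lesssim a$. If $w\ge0$, then $t_+\asymp\Re z+w\eta(\Re z/|z|)^2$, so (4.8) and (4.9) give
$$\min t_+\asymp a(1+wc^2). \tag{4.11}$$

Still assuming $w\ge0$, let $u=1/\lambda_--1$. Since $|1+u|^2=1+E$, we have $|u|\le3$ and
$$|1-wu|^2=1-wE+w(1+w)|u|^2\asymp1+w^2|u|^2 .$$
Because $|u|\asymp|1-\lambda_-|$, it follows that
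$$\ell\asymp\frac{E|z|^2}{\Re z}+\frac{E\,V(\eta)}{\Re z}\Big(1+w^2E^2\frac{|z|^2}{(\Re z)^2}\Big).$$
We claim that
$$\max\ell\asymp aE\Big(H+\frac{\kappa_Aw^2E^2}{c^2}\Big). \tag{4.12}$$
The upper bound follows from (4.8) and $V(\eta)\le b\eta$. In the lower bound, the first term comes from (4.10). If $\kappa_A\le3$, the second term is at most the first. If $\kappa_A>3$, it is obtained at $(\eta,s)=(2a,s_0)$, where $V\ge ab/3$, $\Re z\le3a$ and $|z|\ge a/c$.

**Step 3: attainable factors.** By Theorem 3.1, under the assumptions of Step 2, some $\tau$ gives $R<\varrho$ if and only if
$$\kappa_Q\max\ell<\min t_+. \tag{4.13}$$
Let $\theta>0$ be a sufficiently small absolute constant. Note that $\varepsilon_1,\varepsilon_2\le c^2$, since $H\ge c^{-2}$.

First take $w=0$ and $E=\theta\varepsilon_1$. Step 2 applies and gives $\kappa_Q\max\ell\lesssim\theta a$ and $\min t_+\gtrsim a$. So (4.13) holds.

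Next take $w=\kappa_QH\varepsilon_2/c^2$ and $E=\theta\varepsilon_2$. Then
$$wE=\theta c\sqrt{H/\kappa_A}=\theta\sqrt{c^2+1/\kappa_A}\le\sqrt2\,\theta,$$
so Step 2 applies again. Moreover $\kappa_Aw^2E^2/c^2=\theta^2H$. Hence $\kappa_Q\max\ell\lesssim a\kappa_QEH=\theta awc^2$, and (4.13) follows from (4.11).

**Step 4: no parameters do better.** Suppose $R(\omega,\tau)<\varrho_1<1$. Condition (3.3) for $\varrho_1$ at $s=0$ gives $w(\varrho_1^{-2}-1)<1$. Define $\varrho$ by
$$E=\tfrac12\min\{1,\varrho_1^{-2}-1\}.$$
Then $R<\varrho$ and $1-\varrho_1\le2E$. Also $|w|E\le\frac12$, because $w>-1$. By Theorem 3.1, Step 2 applies and (4.13) holds.

If $wc^2\le1$, which includes $w<0$, then $\min t_+\lesssim a$. Now (4.10) and (4.13) give $E\lesssim\varepsilon_1$.

If $wc^2>1$, then (4.11)–(4.13) give
$$\kappa_QHE\lesssim wc^2,\qquad\kappa_Q\kappa_Aw^2E^3\lesssim wc^4 .$$
Multiplying these inequalities eliminates $w$ and yields $\kappa_Q^2\kappa_AHE^4\lesssim c^6$. This is $E\lesssim\varepsilon_2$.

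Letting $\varrho_1\downarrow R(\omega,\tau)$ completes the proof. $\square$

**Remark 4.2.** Consider the scaling $\kappa_Q\asymp1$, $a\asymp1$, $b\asymp h^{-2}$, $\triangle t\asymp h$, with $h\to0$. By (4.2), the minimax factor on finite intervals is $1-\Theta(h)$. On the infinite interval it is $1-\Theta(h^{7/4})$ for BDF(1) and $1-\Theta(h^2)$ for BDF(2).

An analysis of decoupled modes would miss the exponent $7/4$. For scalar triples, $\ell$ is replaced by $t_-$ in (4.13). The choice $w=\sqrt{\kappa_QH}/c$, $E=\theta/w$ then gives the better order $h^{3/2}$ for BDF(1). The slower rate is caused by the coupled triples with $r=2$ in Lemma 3.1.

## 5 Numerical Results

We evaluate the formulae for the setting of [12, Section 6]. No new simulations are reported. We take $A$ to consist of two copies of the five-point Dirichlet Laplacian on an $n\times n$ grid in $(-1,1)^2$. Thus
$$h=\frac2{n+1},\qquad a=\frac8{h^2}\sin^2\frac{\pi h}4,\qquad b=\frac8{h^2}-a .$$
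The matrix $Q=B^T\operatorname{diag}(A)^{-1}B$ is a multiple of $B^TB$, so $\kappa_Q=1$. BDF(1) with $\triangle t=10^{-3}$ gives $\sigma=1000$.

| $n$ | $a$ | $b$ | $\varrho_0$ from (1.3) | optimal factor tabulated in [12] | $\varrho_*$ from (4.2) |
|---|---|---|---|---|---|
| 12 | 4.91 | 333.1 | 0.783 | 0.294 | 0.095 |
| 24 | 4.93 | 1245.1 | 0.882 | 0.480 | 0.273 |

With the parameters (4.3), the last column bounds the finite-interval spectral radius for every $B$ of full column rank.

This matrix $A$ has $n^2+n$ eigenvalues that are at least $4/h^2$. Hence $\chi<2$ whenever $l\le n^2$. For every $Q$ covered by Theorem 4.3, the parameters $(\hat\omega,\hat\tau)$ therefore achieve at least a quarter of the best possible asymptotic rate $-\log\rho(\mathcal K_{\triangle t})$.

Finally, $a\triangle t\approx0.005$ lies below the thresholds of Remark 4.1 for BDF(3)–BDF(6). This is consistent with the very large iteration counts reported in [12] for those formulae on long windows. Theorem 4.1 is a worst-case statement, however, and does not by itself prove divergence for that particular system.

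## 6 Concluding Remarks

Theorem 3.1 reduces the worst convergence factor of DABSOR to explicit scalar inequalities. On finite intervals, these replace the optimal curve of [12] by the single minimax pair (4.3), and the factor (1.3) by the root of (4.2). On the infinite interval, they give the exact domain of guaranteed convergence and the sharp order of the minimax rate for BDF(1) and BDF(2). A closed form for the infinite-interval minimizer remains open, as does the best exponent in the lower bound of Theorem 4.3.
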